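# Continuous Selection of $D$-Optimal Designs for Binary Response on the Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally $D$-optimal designs on the $k$-dimensional ball are obtained by rotating the slope vector onto an axis and discretizing two orbits in an arbitrary orientation. We ask whether this can be done so that the design depends continuously on the parameter. For the logit and probit models, the smallest number of support points that allows it is $k+2$ for $k\in\{2,4,8\}$ and $k+3$ for every other $k\ge2$. For Poisson regression the numbers are $k+1$ and $k+2$. We also characterize the best efficiency of a continuous choice of minimally supported designs. For exact designs with $N$ runs, the efficiency loss is $O(N^{-2})$ in even dimension. In odd dimension it is $(1-\kappa)/N+O(N^{-2})$, with an explicit $\kappa<1$.

## 1 Introduction

For first-order linear regression on a ball, an inscribed regular simplex is $D$-optimal in any orientation (Pukelsheim, 1993, Section 15.12). In generalized linear models the optimal design depends on the parameter. Binary response with one covariate was treated by Ford et al. (1992) and Biedermann et al. (2006). On the ball, Radloff and Schwabe (2019a, 2019b) reduced the problem to two orbits around the slope vector. Radloff and Schwabe (2023) then placed two mutually orthogonal simplices on these orbits and obtained optimal or highly efficient designs with $k+1$ points.

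In practice such a design is computed from an estimate, and sequential procedures recompute it at every stage (see, for example, Freise et al., 2024). A small change in the estimate should then cause only a small change in the settings. Melas (2006) studies support points as functions of the parameter, mainly for one covariate. On the ball, an orientation of the simplices must also be chosen for every direction of the slope. The explicit choice in Radloff and Schwabe (2019a, Remark 7) uses a Householder matrix that is undefined in one direction. To our knowledge it has not been asked whether such a singularity can be avoided, or at what cost.

The closest related results concern frames. Freeman, Poore, Wei and Wyse (2012) and Ballas et al. (2023) study continuous Parseval frames of vector bundles. Freeman, Hotovy and Martin (2012) show that a sphere carries a continuous unit tight frame exactly if its dimension is odd. Dym et al. (2024) restore continuity by means of weights in equivariant learning. Our designs must in addition be centred on each orbit and give prescribed weights to the orbits, and their points are unlabelled and may merge or vanish.

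After the model description and the prior results, we determine the number of support points needed for a continuous optimal choice. We then turn to minimally supported designs and to exact designs. The proofs are in Appendix B.

## 2 General Model Description

Let $k\ge2$ and $f(x)=(1,x^\top)^\top$. A design is a probability measure $\xi$ on the unit ball $\mathbb B_k$, with information matrix
$$M(\xi,\beta)=\int\lambda\big(f(x)^\top\beta\big)\,f(x)f(x)^\top\,\xi(\mathrm dx).$$
It is *optimal* at $\beta$ if it maximizes the determinant. With $M^*$ the optimal information matrix, its efficiency is $\mathrm{Eff}(\xi)=(\det M(\xi,\beta)/\det M^*)^{1/(k+1)}$.

We write $\beta=(\beta_0,b\,v^\top)^\top$ with $b>0$ and *direction* $v\in\mathbb S_{k-1}$, and put $q(t)=\lambda(\beta_0+bt)$. The *height* of a point $x$ is $v^\top x$, and $P_v$ is the orthogonal projection onto $v^\perp$. Throughout we assume:

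- **(A1)** $\lambda$ is positive and twice continuously differentiable.
- **(B)** For $u=1/\lambda$, the function $u''$ is either strictly monotone, or first strictly decreasing and then strictly increasing.

Both classes of intensity functions in Radloff and Schwabe (2023) satisfy (B). Their condition (A3) is the first alternative. Their (A3′) makes $u''$ strictly monotone on two half-lines, and their (A5) rules out a decreasing right branch. Poisson and negative binomial regression fall under the first alternative. The logit, probit and complementary log-log models fall under the second. At one point we also use their condition

- **(A4)** $\lambda'/\lambda$ is non-increasing.

**Definition 1.** Let $\Theta\subset\mathbb R\times(0,\infty)$ be non-empty. A *rule* on $\Theta$ assigns a design to every $(\beta_0,b)\in\Theta$ and every direction $v$. It is *continuous* if it is continuous with respect to weak convergence of measures. It is *optimal* if each design is optimal at its own parameter.

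Weak continuity allows support points to merge, to split and to appear with weight growing from zero. Our impossibility results therefore also hold for stricter notions of continuity.

## 3 Prior Results

The matrix $M^*$ is unique, so it is invariant under all orthogonal maps that fix $v$. In an orthonormal basis starting with $v$ it equals $\mathrm{diag}(A,c\,\mathbb I_{k-1})$ with a $2\times2$ block $A$. At a point with height $t$ and distance $\rho$ from the axis $\mathbb Rv$, the normalized sensitivity function is
$$\psi(t,\rho)=\frac{q(t)}{k+1}\Big((1,t)A^{-1}(1,t)^\top+\frac{\rho^2}{c}\Big).\tag{3.1}$$
By the equivalence theorem, $\psi\le1$ on the ball, with equality on the support of every optimal design.

The two-orbit structure below is due to Radloff and Schwabe (2019a, 2019b). We need it for all optimal designs, so we include a proof, which counts zeros as in Biedermann et al. (2006).

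**Lemma 1.** *There are heights $t_1>t_2$ in $[-1,1]$ and positive weights $w_1,w_2$ with $w_1+w_2=1$, all continuous in $(\beta_0,b)$, with the following properties. Put $\tau_j=(k+1)w_j-1$, so that $\tau_1+\tau_2=k-1$.*

*(a) We have $\tau_j\ge0$, with equality if and only if $|t_j|=1$.*

*(b) A design is optimal if and only if it gives weight $w_j$ to the orbit*
$$\Big\{t_jv+\sqrt{1-t_j^2}\;y:\ y\perp v,\ |y|=1\Big\},\qquad j=1,2,$$
*and satisfies*
$$\int y\,\mathrm d\nu_j=0\quad(j=1,2),\qquad T_1+T_2=P_v,\quad\text{where } T_j=\int yy^\top\mathrm d\nu_j.\tag{3.2}$$
*Here $\nu_j$ is $\tau_j$ times the conditional distribution of $y$ on orbit $j$, and $\nu_j=0$ if this orbit is a pole.*

*(c) If $u''$ is strictly decreasing on $[\beta_0-b,\beta_0+b]$, then $\tau_1=0$. If it is strictly increasing there, then $\tau_2=0$.*

The optimal designs with $k+1$ points in Radloff and Schwabe (2023) belong to integer values of $\tau_1$.

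The spaces $v^\perp$ form the tangent bundle of $\mathbb S_{k-1}$. By Bott and Milnor (1958) and Kervaire (1958), **this bundle is trivial if and only if $k\in\{2,4,8\}$**. In these dimensions, complex, quaternion or octonion multiplication gives a continuous orthonormal basis of $v^\perp$. We put
$$\varepsilon_k=0\ \text{ for }k\in\{2,4,8\},\qquad\varepsilon_k=1\ \text{ otherwise.}$$
We also need a known multi-valued form of the hairy ball theorem (compare Maxwell, 1957).

**Lemma 2.** *Let $k$ be odd and $n\ge1$. There is no continuous map that assigns to each $v\in\mathbb S_{k-1}$ an unordered $n$-tuple of unit vectors in $v^\perp$, even if repetitions are allowed.*

## 4 Continuous Optimal Rules

By (3.2), we must split $P_v$ into two parts with prescribed traces and realize each part by a centred measure on the unit sphere. The following procedure does the second task. Like the algorithm of Bendel and Mickey (1978) for matrices with prescribed diagonal, it fixes one point at a time.

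Given $y_1,\dots,y_r\in\mathbb R^k$, start with the mass $m=\sum|y_i|^2$ at $x=0$. For each non-zero $y=y_i$ in turn, let $\alpha>0$ solve $|x+\alpha y|=1$. Leave an atom of mass $m/(1+m\alpha^2)$ at $x+\alpha y$, and update
$$(m,x)\ \longmapsto\ \Big(\frac{m^2\alpha^2}{1+m\alpha^2},\ x-\frac{y}{m\alpha}\Big).\tag{4.1}$$
Finally leave the remaining mass $m$ at $x$. Call the resulting measure $\nu(y_1,\dots,y_r)$.

**Lemma 3.** *The measure $\nu(y_1,\dots,y_r)$ is carried by the unit vectors in the span of the $y_i$. Its mass is $\sum|y_i|^2$, its first moment is zero, and its second moment is $\sum y_iy_i^\top$. It has at most $l+1$ atoms if $l$ of the vectors are non-zero. It is continuous in $(y_1,\dots,y_r)$, also where vectors vanish.*

Let $n(\Theta)$ be the smallest $n$ for which there is a continuous optimal rule on $\Theta$ whose designs have at most $n$ support points.

**Theorem 1.**

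*(a) If one orbit is a pole throughout $\Theta$, then $n(\Theta)=k+1+\varepsilon_k$.*

*(b) If $\tau_1$ is not an integer somewhere in $\Theta$, then $n(\Theta)=k+2+\varepsilon_k$.*

*(c) In the remaining case, $n(\Theta)=k+1$ for $k\in\{2,4,8\}$ and $n(\Theta)=k+3$ for odd $k$. For the other even $k$, $n(\Theta)\in\{k+2,k+3\}$.*

Case (c) is exceptional. For connected $\Theta$ it requires $\tau_1$ to be a constant integer, and it does not occur on the full parameter space.

**Corollary 1.** *For $\Theta=\mathbb R\times(0,\infty)$, the number $n(\Theta)$ is given by the following table.*

| | $k\in\{2,4,8\}$ | all other $k$ |
|---|---|---|
| $u''$ monotone (Poisson, negative binomial) | $k+1$ | $k+2$ |
| $u''$ not monotone (logit, probit, complementary log-log) | $k+2$ | $k+3$ |

As an example, take the logit model with $k=3$ and $\beta_0=0$, where $\tau_1=\tau_2=1$. Radloff and Schwabe (2023) reduce the optimal design from six points to four. By Theorem 1(c), a continuous optimal rule needs six points again.

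**Remark 1.** The obstruction arises only if all directions are admitted. After removing one direction, $v^\perp$ has a continuous orthonormal basis in every dimension, and our construction attains the numbers for $\varepsilon_k=0$. So the singularity of the Householder construction can be moved, but for $k\notin\{2,4,8\}$ it cannot be removed without more support points.

**Remark 2.** The slope $b=0$ has to be excluded. A continuous optimal rule would there give a design whose support has at most two heights in every direction. But that support contains three distinct points, and these have three heights for almost every $v$.

## 5 Minimally Supported Rules

Fix $(\beta_0,b)$. We now insist on $k+1$ support points and give up optimality. Let $\mathcal E_{\min}$ be the supremum of $\min_v\mathrm{Eff}(\xi_v)$ over all continuous rules whose designs have $k+1$ affinely independent support points.

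Let $s_0,\dots,s_k$ be the vertices of a regular simplex inscribed in $\mathbb S_{k-1}$. The heights of affinely independent points $x_0,\dots,x_k$ can be written uniquely as
$$v^\top x_i=a+\sigma\,h^\top s_i,\qquad a\in\mathbb R,\quad\sigma>0,\quad h\in\mathbb S_{k-1}.$$
We call $h$ the *profile* of the design. It records the heights up to shift and scale. Let $E(h)$ be the supremum of the efficiencies of designs with profile $h$. By equivariance, $E(h)$ does not depend on $v$.

**Theorem 2.**

*(a) For $k\in\{2,4,8\}$ we have $\mathcal E_{\min}=\sup_hE(h)$, so continuity costs nothing.*

*(b) For all other $k$, the support points of any such rule can be numbered continuously, and the rule then takes every profile. Hence $\mathcal E_{\min}\le\inf_hE(h)$.*

*(c) For these $k$, under (A4), $\mathcal E_{\min}=\inf_hE(h)$.*

Thus a continuous rule can always use the best profile in three dimensions, and has to pass through the worst profile in all others. The proof shows that, under (A4), computing $E(h)$ is a convex optimization problem.

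In particular, for $k\notin\{2,4,8\}$ the rule is in some direction a pyramid with $k$ points at one height. Equal weights and a regular inscribed base are best for a pyramid, so
$$\mathcal E_{\min}^{\,k+1}\det M^*\le\frac{k^k}{(k+1)^{k+1}(k-1)^{k-1}}\ \max_{|t|,|t'|\le1}\ q(t)\,q(t')^k\,(t-t')^2\,(1-t'^2)^{k-1}.$$
For the logit model with $k=3$ and $\beta_0=0$, the resulting bound on $\mathcal E_{\min}$ tends to about $0.88$ as $b\to\infty$ (evaluated numerically). Without continuity, four points give efficiency one.

**Remark 3.** The loss is small in high dimension. For the logit model with $\beta_0=0$, symmetry gives $t_2=-t_1$ and $w_1=w_2$. Then $t_1$ maximizes
$$\det M=q(t)^{k+1}\,t^2\Big(\frac{1-t^2}{k-1}\Big)^{k-1},$$
so $kt_1^2\le1$. The equally weighted points $\sqrt k\,t_1vv^\top s_i+P_vs_i$ therefore lie in the ball, and they form a continuous rule. Their squared heights have mean $t_1^2$, and $\log q(t)$ is convex in $t^2$. By Jensen's inequality their determinant is at least $q(t_1)^{k+1}t_1^2\,k^{-(k-1)}$. Hence
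$$\mathcal E_{\min}\ge(1-1/k)^{(k-1)/(k+1)}>e^{-1/(k+1)}.$$

## 6 Exact Rules

Again fix $(\beta_0,b)$. An exact design consists of $N$ equally weighted runs, which need not be distinct. Let $\mathcal E_N$ be the supremum of $\min_v\mathrm{Eff}(\xi_v)$ over all continuous rules of such designs. The weights can no longer vary, and now the parity of $k$ decides.

Regard $\psi$ as a function on the half disc $H=\{(t,\rho):\rho\ge0,\ t^2+\rho^2\le1\}$. It equals one only at the two points $o_j=\big(t_j,\sqrt{1-t_j^2}\,\big)$. Define
$$\kappa_j=\sup_\gamma\ \min_\gamma\psi,\qquad\kappa=\min(\kappa_1,\kappa_2),$$
where $\gamma$ runs over all paths in $H$ from the axis $\{\rho=0\}$ to $o_j$. At least one $o_j$ lies off the axis. Every path to it crosses a small circle around it on which $\max\psi<1$. Hence $\kappa<1$.

**Theorem 3.** *As $N\to\infty$,*
$$\mathcal E_N=\begin{cases}1-O(N^{-2}),&k\text{ even},\\[2pt]1-\dfrac{1-\kappa}{N}+O(N^{-2}),&k\text{ odd}.\end{cases}$$
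*For odd $k$, no continuous exact rule is optimal, whatever the value of $N$.*

Without continuity the loss is $O(N^{-2})$ in every dimension, as the proof shows. In odd dimension continuity therefore costs the fraction $1-\kappa$ of one run.

**Remark 4.** If $\lambda$ is symmetrical about $\beta_0$, then
$$\kappa=\max_{0\le t\le1}\ \frac{q(t)}{(k+1)\,q(t_1)}\Big(1+\frac{t^2}{t_1^2}\Big).\tag{6.1}$$
For the logit model with $k=3$ and $\beta_0=0$, this tends numerically to about $0.64$ as $b\to\infty$.

## 7 Conclusion

The orientation of the simplices is irrelevant for a single parameter value, but it cannot in general be chosen consistently for all directions. With variable weights, continuity and optimality are always compatible, and $k+3$ support points suffice. With equal weights they are incompatible in every odd dimension. Since an affine change of the design region acts on the parameter by a homeomorphism, the results carry over to ellipsoids.

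Two questions remain open. We have not decided between $k+2$ and $k+3$ in the last case of Theorem 1(c). We also do not know for which intensity functions the worst profile in Theorem 2 is a pyramid.

## Appendix A Notation

| Symbol | Meaning |
|---|---|
| $\mathbb B_k$, $\mathbb S_{k-1}$ | unit ball and unit sphere in $\mathbb R^k$ |
| $\mathbb I_k$, $e_i$ | identity matrix, $i$-th unit vector |
| $P_v$ | $\mathbb I_k-vv^\top$ |
| $\mathcal T$ | tangent bundle of $\mathbb S_{k-1}$, with fibres $v^\perp$ |
| $\underline{\mathbb R}^r$ | trivial bundle of rank $r$ |
| $z_+$ | $\max(z,0)$ |

## Appendix B Proofs

We use two observations repeatedly.

**(O1)** *For $\theta>0$ and a polynomial $Q$ of degree at most two, $g=\theta/q-Q$ has no local minimum between two local maxima.* Otherwise $g''$ would be at least as large at the middle point as at both outer points. This contradicts (B).

**(O2)** *Let $k\ge3$. If a continuous family of measures, indexed by $v\in\mathbb S_{k-1}$, has exactly $n$ support points for every $v$, then these points can be numbered continuously.* To see this, take $n$ small disjoint balls around the support points at $v_0$. For $v$ near $v_0$ each ball has positive mass, so it contains exactly one support point. The support points thus form a covering of $\mathbb S_{k-1}$. This covering is trivial because the sphere is simply connected.

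**Proof of Lemma 1.** By (3.1), $\psi$ is strictly increasing in $\rho$, so every optimal design lies on the sphere. There $\psi=q(t)Q(t)$ with a polynomial $Q$ of degree at most two, and $g=1/q-Q\ge0$ on $[-1,1]$. Three zeros of $g$ would give a local minimum between two local maxima, contrary to (O1). Since $A$ is regular, $g$ has exactly two zeros $t_1>t_2$, and every optimal design gives weight to both. The equation
$$A=\sum_jw_j\,q(t_j)\,(1,t_j)^\top(1,t_j)$$
determines the weights and gives $(1,t_j)A^{-1}(1,t_j)^\top=1/(w_jq(t_j))$. Hence $\psi(o_j)=1$ is equivalent to
$$w_j\,q(t_j)\,(1-t_j^2)=c\,\tau_j.$$
This proves (a).

A design with these heights and weights has upper block $A$ and lower block $c(T_1+T_2)$. The vectors $(1,t_1)$ and $(1,t_2)$ are linearly independent, so the mixed block vanishes if and only if both $\nu_j$ are centred. This proves (b).

For (c), let $u''$ be strictly decreasing and suppose $t_1<1$. Then $g$ has a local maximum in $(t_2,t_1)$, where $g''\le0$, while $g''(t_1)\ge0$. This is impossible because $g''$ is strictly decreasing. The other case is symmetric.

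Finally, the optimal distribution of the height is the unique maximizer, among probability measures on $[-1,1]$, of the determinant of the corresponding invariant design on the sphere. This determinant is jointly continuous in the measure and in $(\beta_0,b)$. By compactness the maximizer is continuous. It always has exactly two atoms, so the $t_j$ and $w_j$ are continuous. ∎

**Proof of Lemma 2.** Put $d=k-1$. By Dold and Thom (1958), the infinite symmetric product of $\mathbb S_d$ is simply connected, and its $d$-th homotopy group is $\mathbb Z$, generated by the inclusion of $\mathbb S_d$. Joining tuples induces the addition in this group. So $v\mapsto\{v,\dots,v\}$ has class $n$. The antipodal map has degree $-1$, so $v\mapsto\{-v,\dots,-v\}$ has class $-n$. A continuous field $\{y_1,\dots,y_n\}$ would give the homotopy $\{v\cos\varphi+y_i\sin\varphi\}_{i\le n}$, $0\le\varphi\le\pi$, between these two maps. This is a contradiction. ∎

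**Proof of Lemma 3.** Consider all states with $m\ge0$, $|x|\le1$ and
$$m(1-|x|^2)=\sum|y_i|^2,\tag{B.1}$$
where the sum is over the vectors not yet used. The initial state is of this kind. If an unused vector is non-zero, then $m>0$ and $|x|<1$, so $\alpha$ exists and is unique.

Let $w$ be the mass of the new atom, let $(m',x')$ be the new state in (4.1), and put $\alpha'=1/(m\alpha)$. Then
$$w+m'=m,\qquad w\alpha=m'\alpha',\qquad w\alpha^2+m'\alpha'^2=1.$$
So the step preserves the mass and the first moment, and it adds $yy^\top$ to the second moment. Taking traces gives $m'(1-|x'|^2)=m(1-|x|^2)-|y|^2$. Thus (B.1) persists and $|x'|\le1$. At the end (B.1) gives $m=0$ or $|x|=1$. This proves everything except continuity.

Let $F$ be the output when the procedure is started from a state satisfying (B.1). We prove that $F$ is continuous by induction on the number of unused vectors. The moments show that $F$ has mass $m$ and that $\int|z-x|^2F(\mathrm dz)=\sum|y_i|^2$. This gives continuity at all states in which every $y_i$ vanishes, and it starts the induction.

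At any other state, $m>0$ and $|x|<1$. If $y_1\ne0$, the first step is continuous. If $y_1\to0$, then $\alpha\ge(1-|x|)/|y_1|\to\infty$, so $w\to0$ and $(m',x')\to(m,x)$. This agrees with skipping $y_1=0$. In both cases the induction hypothesis applies to the remaining steps. ∎

**Proof of Theorem 1.**

*Construction.* Put $d=k-1+\varepsilon_k$. If $\varepsilon_k=0$, let $g_1(v),\dots,g_d(v)$ be a continuous orthonormal basis of $v^\perp$. Otherwise let $g_i(v)=P_ve_i$. In both cases $\sum g_ig_i^\top=P_v$ and $\sum|g_i|^2=k-1$. Define
$$\mu_i=\min\Big\{|g_i|^2,\ \Big(\tau_1-\sum_{l<i}|g_l|^2\Big)_+\Big\},\qquad y_{1i}=\sqrt{\mu_i}\,\frac{g_i}{|g_i|},\qquad y_{2i}=\sqrt{|g_i|^2-\mu_i}\,\frac{g_i}{|g_i|},$$
with $y_{ji}=0$ if $g_i=0$. These vectors are continuous in the parameter, because $|y_{ji}|\le|g_i|$. They satisfy
$$\sum_i|y_{ji}|^2=\tau_j,\qquad\sum_{i,j}y_{ji}y_{ji}^\top=P_v.$$
By Lemma 3 the measures $\nu_j=\nu(y_{j1},\dots,y_{jd})$ satisfy (3.2), so they define an optimal rule.

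This rule is continuous. Where $\tau_j>0$, this follows from Lemmas 1 and 3. Where $\tau_j=0$, it holds because the whole orbit shrinks to the pole.

The support size is at most two more than the number of non-zero $y_{ji}$. For at most one index $i$ are both $y_{1i}$ and $y_{2i}$ non-zero, so the support size is at most $d+3$. No such index exists if $\tau_1\tau_2=0$, or if $\varepsilon_k=0$ and $\tau_1$ is an integer. Then the support size is at most $d+2$. This gives all the upper bounds.

*Lower bounds.* It suffices to fix one point $(\beta_0,b)\in\Theta$. A regular design needs $k+1$ points. If $\varepsilon_k=1$, a continuous optimal rule needs at least $k+2$. Indeed, by Theorem 2(b), whose proof is independent, a rule with $k+1$ points would have $k+1$ distinct heights in some direction, whereas optimal designs have only two. This proves (a), and (c) except for odd $k$.

Now let $\tau_1,\tau_2>0$, and let $n_j$ be the number of support points on orbit $j$. The eigenvalues of $T_j$ lie in $[0,1]$ and sum to $\tau_j$. Since $\nu_j$ is centred,
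$$n_j-1\ \ge\ \operatorname{rank}T_j\ \ge\ r_j:=\lceil\tau_j\rceil\ \ge1.\tag{B.2}$$
For a continuous optimal rule, $\nu_j$ and $T_j$ are continuous in $v$, because the two orbits are separated by their heights.

*Case (b).* Choose $(\beta_0,b)$ with $\tau_1\notin\mathbb Z$. Then $r_1+r_2=k$, so $n_1+n_2\ge k+2$. This settles $\varepsilon_k=0$.

Suppose that $k\ge3$ and that a continuous optimal rule has $k+2$ support points for all $v$. Then equality holds in the first two inequalities of (B.2). Number the atoms of $\nu_j$ by (O2). Their differences from the first atom form a continuous basis of the range $V_j$ of $T_j$. So $V_j$ is a trivial subbundle of $\mathcal T$ of rank $r_j$.

Since $T_1+T_2=P_v$, we have $V_1+V_2=\mathcal T$. Therefore $\Lambda=V_1\cap V_2$ is a line bundle, and it is trivial because the sphere is simply connected. Let $W$ be the orthogonal complement of $\Lambda$ in $V_1$. Then
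$$\mathcal T=W\oplus V_2\cong W\oplus\underline{\mathbb R}\oplus\underline{\mathbb R}^{r_2-1}\cong V_1\oplus\underline{\mathbb R}^{r_2-1}\cong\underline{\mathbb R}^{k-1}.$$
Hence $\varepsilon_k=0$. This proves (b).

*Case (c) with odd $k$.* Choose $(\beta_0,b)$ with positive integers $\tau_1,\tau_2$, and suppose that $k+2$ points suffice. By (B.2), for each $v$ there is a $j$ with $n_j=\tau_j+1$. Then $T_j$ has rank and trace $\tau_j$, so it is a projection. Whichever $j$ this is, $T_1$ is a projection of rank $\tau_1$.

Thus $\mathcal T$ splits into subbundles of ranks $\tau_1$ and $\tau_2$, which are orientable because the sphere is simply connected. The Euler class of $\mathcal T$ is the product of their Euler classes. It vanishes because $H^{\tau_1}(\mathbb S_{k-1})=0$. This contradicts $\chi(\mathbb S_{k-1})=2$. ∎

**Proof of Corollary 1.** If $u''$ is monotone, Lemma 1(c) and Theorem 1(a) apply. Otherwise Lemma 1(c) shows that $\tau_1$ takes both values $0$ and $k-1$. By continuity it takes a non-integer value, and Theorem 1(b) applies. ∎

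**Proof of Theorem 2.**

(a) A continuous orthonormal basis of $v^\perp$ gives orthogonal matrices $O(v)$ that are continuous in $v$ and satisfy $O(v)e_1=v$. Applying $O(v)$ to any design for the direction $e_1$ gives a continuous rule with the same efficiency.

(b) Number the points by (O2) and write $x_i(v)=L(v)s_i+z(v)$, with $L(v)$ continuous and invertible. The profile is
$$h(v)=\frac{L(v)^\top v}{|L(v)^\top v|}.$$
The matrix $L(v)$ maps $h(v)^\perp$ isomorphically onto $v^\perp$. So $\mathcal T$ is isomorphic to its pull-back under $h$. If $h$ omitted a point, it would be null-homotopic and $\mathcal T$ would be trivial. Hence $h$ is onto for $k\notin\{2,4,8\}$.

(c) We construct a rule with $h(v)=v$. Let $K_v$ be the convex set of pairs $(L,z)$ with $|Ls_i+z|\le1$ for all $i$ and
$$L=\sigma vv^\top+B+pv^\top.$$
Here $\sigma>0$, $p\perp v$, and $B=P_vBP_v$ is symmetric and positive definite on $v^\perp$.

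A design with profile $v$ satisfies $L^\top v=\sigma v$. By the polar decomposition of $P_vLP_v$ on $v^\perp$, an orthogonal map fixing $v$ carries it into $K_v$ without changing its efficiency. Equal weights are best for $k+1$ points, and for them
$$\log\det M=\text{const}+2\log\sigma+2\log\det(B|_{v^\perp})+\sum_i\log q\big(v^\top(Ls_i+z)\big).$$
By (A4) this is concave on $K_v$.

Let $0<\theta<\inf_hE(h)$. For each $v_0$ choose an element of $K_{v_0}$ with efficiency above $\theta$. After shrinking it slightly, all its points are interior to the ball. With its data $\sigma,B,p,z$, the pair
$$\big(\sigma vv^\top+P_vBP_v+P_vpv^\top,\ z\big)$$
lies in $K_v$ and has efficiency above $\theta$ for all $v$ near $v_0$. Combine finitely many of these local choices with a partition of unity. The result is continuous, lies in $K_v$ by convexity, and has efficiency above $\theta$ by concavity. ∎

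**Proof of Theorem 3.** For an exact design with runs $x_1,\dots,x_N$ and information matrix $M$, write $\psi(x_i)$ for the value of (3.1) at $x_i$, and put
$$\bar\psi=\frac1N\sum_i\psi(x_i)=\frac{\operatorname{tr}(M^{*-1}M)}{k+1}.$$
The inequality of arithmetic and geometric means and a Taylor expansion at $M^*$ give
$$\mathrm{Eff}\le\bar\psi,\qquad\mathrm{Eff}=\bar\psi+O(\|M-M^*\|^2).\tag{B.3}$$
Weak continuity of an exact rule is the same as continuity of the unordered $N$-tuple of its runs.

*Upper bound for odd $k$.* In a continuous optimal exact rule, the runs on a non-degenerate orbit would contradict Lemma 2. This proves the last assertion of the theorem.

Choose $j$ with $\kappa_j=\kappa$, and let $C$ be the component of $\{\psi>\kappa\}\subset H$ that contains $o_j$. It is relatively open and path-connected. By the definition of $\kappa_j$, it does not meet the axis.

For large $N$, every design with efficiency above $1-1/N$ gives weight to $C$. Otherwise a weak limit of such designs would be optimal and give no weight to the open set $C$, contrary to Lemma 1.

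Suppose that a continuous rule has efficiency above $1-(1-\kappa)/N$ for all $v$. By (B.3), $\sum_i(1-\psi(x_i))<1-\kappa$. All terms are non-negative, so every run lies in $\{\psi>\kappa\}$. As $C$ is open and closed in this set, the runs in $C$ form a continuous unordered tuple of constant size. This size is positive for large $N$. The vectors $P_vx_i/|P_vx_i|$ of these runs contradict Lemma 2. Hence $\mathcal E_N\le1-(1-\kappa)/N$ for large $N$.

*Construction.* Allot $\lfloor Nw_1\rfloor$ runs to orbit 1 and the rest to orbit 2. Runs allotted to a pole are placed at that pole. Divide the other runs of each orbit into blocks of $k$, with at most one incomplete block per orbit.

If the unit vectors $y$ of a complete block form a regular simplex in $v^\perp$, the block has the same average information matrix as the uniform distribution on its orbit. For a fixed $v$, such simplices give $M-M^*=O(1/N)$ and $\bar\psi=1$, so the loss is $O(N^{-2})$. For $\varepsilon_k=0$ they can be chosen continuously in $v$, and we are done. So let $k\ge3$.

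Give each block its own closed spherical cap $D\subset\mathbb S_{k-1}$, with all these caps pairwise disjoint. The closure $D^c$ of the complement of $D$ is again a cap, so $\mathcal T$ is trivial over it. Choose $k$ continuous unit tangent fields on $D^c$ that form a regular simplex, and assign one of them to each run of the block.

Any two unit tangent fields on a cap are homotopic, because the cap is contractible and $\mathbb S_{k-2}$ is connected. By the homotopy extension property, each of our fields therefore extends as a unit field to any larger cap. If $k$ is even, the sphere carries a unit tangent field, and so each field extends to the whole sphere.

For even $k$, use these extensions $y(v)$ and place the run at $t_jv+\sqrt{1-t_j^2}\,y(v)$. Then $\bar\psi=1$.

For odd $k$, give each run its own small cap $D'$ in the interior of the cap $D$ of its block, with all the small caps pairwise disjoint. Extend the field of the run as a unit field to the closure of the complement of $D'$. Then extend it radially into $D'$ as a tangent field $y$ with $|y|\le1$. Choose a path $(t(s),\rho(s))$, $0\le s\le1$, from the axis to $o_j$ on which $\psi\ge\kappa-1/N$. Place the run at
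$$t(|y|)\,v+\rho(|y|)\,\frac{y}{|y|},$$
and at $t(0)v$ where $y=0$. This is continuous because $\rho(0)=0$. For each $v$ at most one run is off its optimal orbit, so $\bar\psi\ge1-(1-\kappa)/N-N^{-2}$.

For either parity, each $v$ lies in at most one of the caps $D$. Hence all blocks except at most three are complete regular simplices on their orbits. This gives $M-M^*=O(1/N)$ uniformly in $v$, and (B.3) completes the proof. ∎

**Proof of (6.1).** By symmetry and uniqueness, $t_2=-t_1$ and $A=q(t_1)\,\mathrm{diag}(1,t_1^2)$. So the right-hand side of (6.1) is $\theta=\max_t\psi(t,0)$, and clearly $\kappa\le\theta$.

Let the maximum be attained at $t_0\ge0$. Go from $(t_0,0)$ vertically to the boundary arc of $H$, and then along the arc to $o_1$. On the vertical part $\psi\ge\theta$. On the arc $\psi=qQ$, and the even function $g=\theta/q-Q$ is non-positive at $t_0$ and at $t_1$. If $g$ were positive somewhere between them, it would have local maxima at two points $\pm t$ and a local minimum in between, contrary to (O1). So $\psi\ge\theta$ on the whole path, and $\kappa_1=\kappa_2=\theta$. ∎
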